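# Learning Halfspaces with Nearly $d\log(1/\epsilon)$ Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many membership queries are needed to learn a halfspace in $\mathbb R^d$ to error $\epsilon$ under an arbitrary distribution. The counting lower bound is $\Omega(d\log(1/\epsilon))$, and the best published upper bound is $O(d\log^2 d\,\log(d/\epsilon))$. Suppose that all but an $\epsilon/8$ fraction of the distribution has margin at least $\gamma$. We prove the upper bounds
$$O\big(d\log(1/\epsilon)+d\log\log(d/\gamma)\big)\qquad\text{and}\qquad O\big(d\log(1/\epsilon)\cdot\log\log(d\log(1/\gamma))\big).$$
The first matches the lower bound whenever $\log(d/\gamma)\le\mathrm{poly}(1/\epsilon)$. The second is within a factor $\log\log d$ of it for every $\epsilon$, even when the margin is exponentially small in $d$.

## 1 Introduction

In learning with membership queries (Angluin, 1988), the learner may ask for the label of any point it constructs. We consider an unknown homogeneous halfspace in $\mathbb R^d$ and a learner that also sees unlabeled points from an arbitrary distribution. Its goal is to reach error $\epsilon$ with few queries.

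Each answer is one bit, so $\Omega(d\log(1/\epsilon))$ queries are necessary (Kulkarni et al., 1993). This rate is essentially attained under log-concave distributions (Balcan and Long, 2013). For arbitrary distributions, Hopkins et al. (2020) obtained $O(d\log^2d\,\log(d/\epsilon))$, which leaves open whether the counting bound is tight.

Their learner draws a pool of $n\approx d/\epsilon$ points and infers all of its labels, a task known as point location. A point location bound of the form $d\log n$, even with no further factor, would still spend $d\log d$ queries at every accuracy. However, the labels carry only $O(d\log(n/d))$ bits. Approaching that quantity requires inferring labels while knowing the halfspace to a precision much coarser than $1/\mathrm{poly}(d)$.

### 1.1 Contributions

- We show that $O(d\log(1/\epsilon)+d\log\log(d/\gamma))$ queries suffice. For a polynomially small margin, this matches the lower bound for all $\epsilon\le1/\log d$, with no assumption on the shape of the distribution.

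- We reduce the dependence on the margin to a triple logarithm. For data and targets with $\mathrm{poly}(d)$-bit coordinates and no data on the boundary, this gives $O(d\log(1/\epsilon)\log\log d)$ queries for every $\epsilon$. At $\epsilon=1/\mathrm{polylog}(d)$ the bound is $O(d(\log\log d)^2)$, compared with $O(d\log^3d)$ for Hopkins et al. (2020).

- We prove the same bounds for labeling a pool of $n$ points with bounded error, with $n/d$ in place of $1/\epsilon$.

The question is not closed in every regime. A doubly logarithmic factor remains when $1/\epsilon$ is small, and both bounds depend on $\gamma$. We count only queries, and the algorithms are not computationally efficient.

### 1.2 Related work

Point location with polynomially many queries goes back to Meyer auf der Heide (1984) and Meiser (1993). Ezra and Sharir (2019) made the dependence on $d$ nearly quadratic. Kane et al. (2018) showed that queries combining two pool points suffice for a polynomial bound. Our queries also have this form, after a small perturbation of the pool.

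Hopkins et al. (2020) gave a bounded-error algorithm with $O(d\log^2d\,\log(n/\delta))$ queries and no margin condition. Recent work still builds on their result (Hanneke et al., 2026; Sharma, 2026). As they do, we measure margins against a reference point and exploit gaps between scales. Under a margin condition, coordinatewise binary search uses $O(d\log(d/\gamma))$ queries. The margin bound of Kane et al. (2017) for comparison queries also grows at least linearly in $\log(1/\gamma)$.

Several of our tools are known.

- The test that compares a least-squares prediction with $\|x\|_{A^{-1}}$ is the one used for thresholding linear bandits by Ochoa Rivera and Tewari (2024), following Soare et al. (2014).
- Our sampling rounds follow Clarkson (1995), with the leverage argument of Cohen et al. (2015).
- Paying for a sequence of searches by the logarithm of the number of joint outcomes is due to Fredman (1976). Lemma 4.6 extends this to searches whose final precision is not known in advance.
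- Identifying an extremal spanning tree by its degrees is familiar from triangulations of products of simplices (Postnikov, 2009).

## 2 Problem Formulation

Let $d\ge2$ and let $\theta\in\mathbb R^d$ be an unknown unit vector. The label of $z\in\mathbb R^d$ is $\mathbf 1\{z^\top\theta\ge0\}$, and a query returns the label of a chosen $z$. The margin of $z$ is $|z^\top\theta|$. Algorithms may be randomized. Their query complexity is the maximum number of queries over all $\theta$ and all random choices.

Throughout, $\epsilon,\gamma,\delta\in(0,1/2]$, and $C$ denotes sufficiently large absolute constants. In asymptotic bounds, $\log z$ means $\log_2(2+z)$.

A pool is a known family $(x_a)_{a\in\mathcal A}$ of $n\ge2d$ unit vectors. We write $\Delta_a=|x_a^\top\theta|$.

**Definition 2.1.** An algorithm is *$(\gamma,\delta)$-correct* on a pool if, for every $\theta$, with probability at least $1-\delta$ it outputs the correct label of every $a$ with $\Delta_a\ge\gamma$.

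**Definition 2.2.** An *$(\epsilon,\gamma,\delta)$-learner* receives unlabeled samples from a distribution $\mathcal D$ on the unit sphere and makes queries. Whenever $\mathcal D(|x^\top\theta|<\gamma)\le\epsilon/8$, it must output a classifier of error at most $\epsilon$ with probability at least $1-\delta$.

If a point and the target are normalized integer vectors with $b$-bit coordinates, a nonzero margin is at least $2^{-2b}/d$. So $\gamma=2^{-\mathrm{poly}(d)}$ corresponds to the usual bit model.

## 3 Query Complexity Lower Bound

### 3.1 Geometric Intuition

Once the labels of $a$ and $b$ are known, one query compares $\Delta_a/\Delta_b$ with any constant. Binary search therefore measures margins as floating-point numbers, with an error proportional to $\Delta_a$. The natural design matrix for a measured set $S$ is
$$A_*=\sum_{a\in S}\frac{x_ax_a^\top}{\Delta_a^2}.$$
If the rounding errors are independent, a short mantissa suffices to label every $b$ with $\|x_b\|_{A_*^{-1}}\le\Delta_b$. For a random $S$ of size $O(d)$, most points satisfy this inequality. So $O(\log(n/d))$ rounds should label the pool.

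The exponents are the expensive part, and many of them are irrelevant. Suppose the pool lies in $d/2$ orthogonal planes. Ratios within a plane determine the labels, while ratios between planes say nothing about them. In general such a decomposition is approximate and depends on $\theta$. The algorithm has to find it without measuring the irrelevant ratios.

### 3.2 Lower bound

The same example gives the standard counting bound. We include it to show that the bound survives the margin condition.

**Proposition 3.1.** If $\gamma\le1/n$, then on some pool every $(\gamma,1/2)$-correct algorithm needs $\Omega(d\log(n/d))$ queries. If $\epsilon\le1/256$ and $\gamma\le\epsilon/\sqrt d$, then every $(\epsilon,\gamma,1/2)$-learner needs $\Omega(d\log(1/\epsilon))$ queries.

*Proof.* Take $k=\lfloor d/2\rfloor$ orthogonal planes, each with $q$ points at angles $\pi j/q$ for $0\le j<q$. In each plane, give $\theta$ norm $k^{-1/2}$ and place its boundary at one of the angles $\pi(j+1/2)/q$. This gives $q^k$ targets with distinct labelings and margins at least $1/(q\sqrt k)$.

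With its randomness fixed, an algorithm with $\tau$ queries has at most $2^\tau$ outputs. Hence $2^\tau\ge q^k/2$. For the first claim, take $q=\lfloor n/k\rfloor$ and pad the pool with copies.

For the second claim, take $q=\lfloor1/(4\epsilon)\rfloor$ and the uniform distribution on the points. A greedy choice gives at least $(\sqrt q/2)^k$ targets that pairwise differ in more than $k/2$ planes. No classifier is within $\epsilon$ of two of them, so $2^\tau\ge(\sqrt q/2)^k/2$. ∎

## 4 Algorithm

Set $r=n/(d\delta)$, $m=200d$ and $\eta=(C\ln(n/\delta))^{-1/2}$. Let $L,W,K$ be the least powers of two with
$$L\ge10\ln\frac{mn}{\gamma\delta},\qquad W\ge\ln m,\qquad K\ge\log_2(mL).$$

We first add to each pool point an independent uniform vector from the ball of radius $\gamma/2$. This preserves every label that we must report. From now on, $x_a$ and $\Delta_a$ refer to the perturbed points. Fix a reference $o\in\mathcal A$, query its label, and put $w_a=\ln(\Delta_a/\Delta_o)$.

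**Lemma 4.1.** Almost surely, any $d$ perturbed points are linearly independent. With probability at least $1-\delta/4$,
$$|w_a|<L/2\quad\text{for all }a\in\mathcal A.\tag{1}$$

We fix a pool with this independence property and consider only targets satisfying (1). On other targets, the algorithm is stopped if it exceeds its query budget.

The algorithm keeps a set $U$ of unlabeled points. Each round draws a uniform $m$-subset $S\subseteq U$, queries its labels, and uses $S$ to label much of $U$.

### 4.1 Least-squares estimator

A *scale model* consists of the following.

- A partition of $S$ into blocks. We write $c(a)$ for the block of $a$.
- For each block $c$, a unit $\lambda_c$, which is a known positive multiple of the margin of a point with known label.
- Known numbers $t_a>0$ and $M(c,c')=M(c',c)\ge1$ such that
$$t_a/3\le\Delta_a/\lambda_{c(a)}\le t_a,\qquad\lambda_c/\lambda_{c'}\le M(c,c').\tag{2}$$

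The value of $\lambda_c$ is unknown, but it is a known linear function of $\theta$. So one query compares $y_a=x_a^\top\theta/\lambda_{c(a)}$ with any constant. Let the $\zeta_a$ be independent and uniform on $[0,1]$. With $O(\log(1/\eta))$ queries we find the randomly rounded value
$$\hat y_a=\eta t_a\big\lfloor y_a/(\eta t_a)+\zeta_a\big\rfloor .$$
The weighted least-squares estimator is
$$\hat\theta=A^{-1}\sum_{a\in S}\frac{\hat y_ax_a}{t_a^2},\qquad A=\sum_{a\in S}\frac{x_ax_a^\top}{t_a^2}.$$

For $b\in U$, let $N_b=\|x_b\|_{A^{-1}}$ and $\alpha_a=x_a^\top A^{-1}x_b/t_a^2$. Then
$$x_b=\sum_{a\in S}\alpha_ax_a,\qquad\sum_{a\in S}\alpha_a^2t_a^2=N_b^2,\qquad x_b^\top\hat\theta=\sum_{a\in S}\alpha_a\hat y_a.\tag{3}$$

Different blocks use different units, so $\hat\theta$ need not be close to $\theta$. It is still accurate on points that depend essentially on one block. We call $b$ *local* to $c$ if
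$$\sum_{a\in S\setminus c}M(c,c(a))\,|\alpha_a|t_a\le N_b/1000.\tag{4}$$
The learner can check (4). For the analysis, we call $b$ *covered* if $\|x_b\|_{A_*^{-1}}\le\Delta_b$.

**Lemma 4.2.** Let $b$ be local to $c$. With probability at least $1-2\exp(-2\cdot10^{-6}/\eta^2)$ over the rounding,
$$\big|x_b^\top\hat\theta-x_b^\top\theta/\lambda_c\big|\le N_b/500.$$
If $b$ is also covered, then $\Delta_b/\lambda_c\ge N_b/4$.

**Lemma 4.3.** With probability at least $0.9$, at most $|U|/10$ points of $U\setminus S$ are not covered.

### 4.2 Sampling Rule

We give two ways to obtain a scale model.

**Single-block rule.** Use one block with $\lambda=\Delta_o$, and find $t_a=\exp(\lfloor w_a\rfloor+1)$ for each $a\in S$. Every point is then local.

**Splitting rule.** This rule reads the exponents from coarse to fine. It stops comparing two groups of points once they no longer interact.

Let $T$ consist of $CmK$ independent uniform draws from $U$, and let $P=S\cup T$. The rule makes no queries about points of $T\setminus S$. For $u\in\mathbb R^S$, define
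$$\|z\|_u^2=z^\top\Big(\sum_{a\in S}e^{-2u_a}x_ax_a^\top\Big)^{-1}z .$$
A set $F\subseteq P$ is a *$\xi$-cut at $u$* if some linear map $\Pi$ satisfies
$$\|\Pi x_a-\mathbf 1\{a\in F\}x_a\|_u\le\xi\|x_a\|_u\quad\text{for all }a\in P.$$

We maintain a vector $u$, initially zero, and a partition of $P$, initially trivial. The blocks are the nonempty intersections of the parts with $S$. A block is *large* if it has more than $K$ elements, and *small* otherwise. Fix an order on $S$. For each scale $\rho=L,L/2,\dots,W$, do the following.

1. In a large block, *link* every element to $o$. In a small block, link consecutive elements. For each link $(a,b)$, *request* the half-open dyadic interval of length $\rho/(2K)$ that contains $w_a-w_b$.
2. In a large block, set $u_a$ to the left endpoint of its interval. In a small block, keep the first coordinate of $u$ and set the consecutive differences to the left endpoints. Call the result $u^\rho$.
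3. Refine the partition by all $e^{-20\rho}$-cuts at $u^\rho$.

The *transcript* is the list of requests and answers.

Let $u^*=u^W$. For a final block $c$ with first element $a_c$, put $\lambda_c=\Delta_{a_c}\exp(-u^*_{a_c})$. For each $a\in c$, find $v_a=\lfloor\ln(\Delta_a/\lambda_c)\rfloor+1$ by binary search, and put $t_a=e^{v_a}$. If $c$ and $c'$ were first separated at scale $\rho$, put $M(c,c')=e^{4\rho}$. Put $M(c,c)=1$.

**Lemma 4.4.** The splitting rule produces a scale model in which every point of $P$ is local, each $a\in S$ being local to $c(a)$. It uses $O(m\log K)$ distinct links. Finding $v$ takes $O(m\log W)$ queries.

**Lemma 4.5.** For fixed $S$ and $T$, the targets satisfying (1) produce at most $K^{O(m)}$ transcripts.

Answering each request separately could take order $m\log L$ queries. The next lemma lets us pay once per link instead.

**Lemma 4.6.** Let $(q_i)$ be finitely many unknown numbers in $[-L,L)$. Suppose a deterministic procedure adaptively requests dyadic intervals containing them, with lengths from a finite set. Suppose that on a given set of inputs it has at most $N$ transcripts, and that each run touches at most $Q$ indices $i$. Then some randomized algorithm reproduces the transcript without error, using on every such input at most $32(Q+\ln N)$ comparisons "$q_i\ge s$?" in expectation.

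We apply this lemma to the differences $w_a-w_b$. The expected cost is $O(m\log K)$. If the cost exceeds ten times this bound, we abandon the round.

### 4.3 Stopping Rule

We remove $b$ from $U$ if it belongs to $S$, or if it is local to some block and
$$|x_b^\top\hat\theta|\ge\|x_b\|_{A^{-1}}/100.\tag{5}$$
In the latter case, $b$ receives the label predicted by $\hat\theta$.

**Lemma 4.7.** Under either sampling rule, and conditionally on the past, a round assigns a wrong label with probability at most $2n\exp(-2\cdot10^{-6}/\eta^2)$. It removes at least half of $U$ with probability at least $0.7$.

### 4.4 Query complexity analysis

Define
$$\Gamma(r)=\min\big\{\log r+\log\log(d/\gamma),\ \ \log r\cdot\log\log(d\log(1/\gamma))\big\}.$$

**Theorem 4.8.** Every pool of $n$ points has a $(\gamma,\delta)$-correct algorithm with query complexity $O\big(d\,\Gamma(n/(d\delta))\big)$.

**Theorem 4.9.** There is an $(\epsilon,\gamma,\delta)$-learner with query complexity $O\big(d\,\Gamma(1/(\epsilon\delta))\big)$. It outputs a halfspace and uses $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ unlabeled points.

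**Algorithm 1: Measure and Eliminate**

1. Perturb the pool, query the label of $o$, and set $U=\mathcal A$.
2. While $|U|>m$, for at most $R=\lceil C\log r\rceil$ rounds:
   - Draw $S$, query its labels, and obtain a scale model.
   - Measure $(\hat y_a)_{a\in S}$ and compute $\hat\theta$.
   - Label and remove $S$ and all local points satisfying (5).
3. If $|U|\le m$, query the remaining labels. Otherwise assign them arbitrarily.

## 5 Summary and discussion

Under arbitrary distributions, the counting bound $d\log(1/\epsilon)$ is attained once $1/\epsilon$ exceeds a fixed power of $\log(d/\gamma)$. For larger $\epsilon$ it is attained within a factor $\log\log d$, provided that $\log\log(1/\gamma)\le\mathrm{polylog}(d)$.

We do not know whether this factor or the dependence on $\gamma$ can be removed. Ordinary binary search makes the single-block rule computationally efficient, at a cost of $O(d\log r\cdot\log\log(dr/\gamma))$ queries. An efficient algorithm with the bounds of Theorem 4.8 remains open.

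## 6 Appendix

### Proof of Lemma 4.1

The perturbations are independent and have densities, which gives linear independence. A one-dimensional marginal of the uniform distribution on the unit ball has density at most $\sqrt d$. Hence $\mathbb P[\Delta_a\le s]\le4s\sqrt d/\gamma$.

Take $s=\gamma\delta/(16n\sqrt d)$. By a union bound, with probability at least $1-\delta/4$ all margins lie in $[s,3/2]$. Then $|w_a|\le\ln(24n\sqrt d/(\gamma\delta))<L/2$. ∎

### Proof of Lemma 4.2

By (3), $x_b^\top\theta/\lambda_c=\sum_a\alpha_ay_a\lambda_{c(a)}/\lambda_c$. We have $|y_a|\le t_a$ and $|\lambda_{c(a)}/\lambda_c-1|\le M(c,c(a))$. So (4) gives
$$\Big|x_b^\top\theta/\lambda_c-\sum_a\alpha_ay_a\Big|\le N_b/1000.$$

The errors $\hat y_a-y_a$ are independent, have mean zero, and lie in intervals of length $\eta t_a$. The coefficients $\alpha_a$ do not depend on them. By Hoeffding's inequality and (3), $|\sum_a\alpha_a(\hat y_a-y_a)|\le N_b/1000$ with the stated probability. This proves the first claim.

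If $b$ is covered, then $x_b=\sum_a\beta_ax_a$ for some $\beta$ with $\sum_a\beta_a^2\Delta_a^2\le\Delta_b^2$. By (2), $t_a/\Delta_a\le3/\lambda_{c(a)}$. Cauchy–Schwarz and (4) now give
$$N_b^2=\sum_a\beta_a\alpha_at_a^2\le\Delta_b\Big(\sum_a\alpha_a^2t_a^2\,\frac{t_a^2}{\Delta_a^2}\Big)^{1/2}\le\frac{3\Delta_b}{\lambda_c}\Big(N_b+\frac{N_b}{1000}\Big).$$
Thus $\Delta_b/\lambda_c\ge N_b/4$. ∎

### Proof of Lemma 4.3

Let $b$ be uniform in $U\setminus S$, and put $q=\|x_b\|_{A_*^{-1}}^2/\Delta_b^2$. Among the vectors $x_a/\Delta_a$ with $a\in S\cup\{b\}$, the leverage score of $b$ is $q/(1+q)$.

These $m+1$ scores sum to $d$. Given the set $S\cup\{b\}$, the element $b$ is uniform in it. Therefore $\mathbb P[q>1]\le2d/(m+1)\le1/100$, and Markov's inequality finishes the proof. ∎

### Two facts about cuts

**Lemma 6.1.** Let $F$ be a $\xi$-cut at $u$.

(a) If $\|u'-u\|_\infty\le D$, then $F$ is an $e^{2D}\xi$-cut at $u'$.

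(b) If $a\in F$ and $b\in P\setminus F$, then $|\langle x_a,x_b\rangle_u|\le(2d+2)\xi\|x_a\|_u\|x_b\|_u$.

*Proof.* For (a), the two norms agree within a factor $e^D$.

For (b), choose coordinates in which $g_j=e^{-u_j}x_j$ satisfy $\sum_{j\in S}g_jg_j^\top=I$. Then $\|\cdot\|_u$ is the Euclidean norm, and
$$\Pi=\sum_{j\in S}(\Pi g_j)g_j^\top=\sum_{j\in S\cap F}g_jg_j^\top+E,\qquad\|E\|\le\xi\sum_{j\in S}\|g_j\|^2=\xi d.$$
Hence $\|\Pi-\Pi^\top\|\le2\xi d$. The claim follows from
$$\langle x_a,x_b\rangle=\langle x_a-\Pi x_a,x_b\rangle+\langle(\Pi-\Pi^\top)x_a,x_b\rangle+\langle x_a,\Pi x_b\rangle.\qquad∎$$

### Proof of Lemma 4.4

**Step 1: movement of $u$.** Suppose $a$ and $b$ share a block at the start of scale $\rho$. Adding the errors of at most $K$ links gives
$$|(u^\rho_a-u^\rho_b)-(w_a-w_b)|\le\rho/2.$$
In a large block we also have $|u_a^\rho-w_a|\le\rho/2$.

Before the update, the same inequalities hold with $\rho$ in place of $\rho/2$. This follows from the previous scale, or from (1) at the first scale. So the update moves each coordinate by at most $3\rho/2$. Summing over scales,
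$$\|u^*-u^\rho\|_\infty\le3\rho/2,\qquad\|u^*\|_\infty\le3L.\tag{6}$$
For $a,b$ as above, it follows that
$$|(u^*_a-u^*_b)-(w_a-w_b)|\le4\rho,\qquad\text{and }\ |u_a^*-w_a|\le2\rho\ \text{ if the block is large.}\tag{7}$$

**Step 2: the model is valid.** For $a$ in a final block $c$,
$$\ln(\Delta_a/\lambda_c)=w_a-w_{a_c}+u^*_{a_c}.$$
This is within $W/2$ of $u_a^*$. Hence $v_a$ is found with $O(\log W)$ queries, and
$$\|v-u^*\|_\infty\le W,\qquad\|v-u^\rho\|_\infty\le3\rho\ \text{ for every scale }\rho.\tag{8}$$
The first condition in (2) holds by the definition of $v$. The second is (7), applied to $a_c$ and $a_{c'}$.

**Step 3: locality.** Note that $\|\cdot\|_v=\|\cdot\|_{A^{-1}}$. Let $b\in P$, and let $a\in S$ be first separated from $b$ at scale $\rho$. By (8) and Lemma 6.1(a), the separating set is an $e^{-14\rho}$-cut at $v$. Since $\|x_a/t_a\|_v\le1$, Lemma 6.1(b) gives
$$e^{4\rho}|\alpha_a|t_a=e^{4\rho}\,|\langle x_a/t_a,x_b\rangle_v|\le(2d+2)e^{-10W}N_b\le m^{-9}N_b.$$
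The sum over all such $a$ is at most $N_b/1000$. By (3), the final part containing $b$ must therefore meet $S$. It does so in a block $c$, and the bound on the sum is exactly (4).

**Step 4: links.** There are at most $m$ links to $o$. At most $m$ further links are created when elements first enter small blocks.

Suppose a small block splits and $j$ of its elements lie outside a largest piece. That piece needs at most $j$ new links, and the other pieces need at most $j$ in total. The block size of each of these $j$ elements has at least halved, which can happen at most $\log_2K$ times per element. So there are at most $2m+2m\log_2K$ links. ∎

### Proof of Lemma 4.5

We describe each transcript with $O(m\log K)$ bits.

**Step 1: heights and slacks.** Choose a $d$-subset $B\subseteq S$ that maximizes $|\det(e^{-u_b^*}x_b)_{b\in B}|$. For $a\in P\setminus B$, write $x_a=\sum_{b\in B}\kappa_{ab}x_b$. All $\kappa_{ab}$ are nonzero by Lemma 4.1. Define heights and slacks by
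$$h_b=u_b^*\ \ (b\in B),\qquad h_a=\max_{b\in B}\,(h_b+\ln|\kappa_{ab}|),\qquad\sigma_{ab}=h_a-h_b-\ln|\kappa_{ab}|\ge0.$$

For $z=\sum_{b\in B}z_bx_b$, put $|z|_B^2=\sum_bz_b^2e^{2h_b}$. By maximality and Cramer's rule, $|\kappa_{ab}|e^{h_b}\le e^{u_a^*}$ for $a\in S\setminus B$. In the basis $(e^{-h_b}x_b)_{b\in B}$, the matrix $\sum_{a\in S}e^{-2u_a^*}x_ax_a^\top$ therefore dominates $I$ and has trace at most $md$. Thus
$$|z|_B/\sqrt{md}\le\|z\|_{u^*}\le|z|_B.\tag{9}$$

We next show that
$$0\le u_a^*-h_a\le3W\quad\text{for all }a\in S.\tag{10}$$
This is trivial on $B$, and the lower bound was just proved. For the upper bound, recall that $a$ is local to its own block. So (2), (3) and (4) give $t_a/3\le|y_a|\le2\sqrt m\,\|x_a\|_v$. By (8) and (9),
$$e^{u_a^*-2W}/(6\sqrt m)\le\|x_a\|_{u^*}\le\sqrt d\,e^{h_a}.$$
Since $6\sqrt{md}\le m\le e^W$, (10) follows.

**Step 2: a tree with a short description.** Consider the complete bipartite graph between $B$ and $P\setminus B$, weighted by the slacks. Let $\mathcal T$ be its minimum spanning tree, with ties broken by a fixed enumeration of the trees.

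The weight of a spanning tree equals $-\sum\ln|\kappa_{ab}|$, summed over its edges, plus a term that depends only on its degree sequence and on $h$. So $\mathcal T$ is the first minimizer of $-\sum\ln|\kappa_{ab}|$ among the trees with its degree sequence. In particular, $B$ and the degrees determine $\mathcal T$.

On each side of the graph, the degrees are positive and sum to $|P|-1$. Each side therefore has $\binom{|P|-2}{d-1}$ possible sequences. Since $|P|=O(mK)$, describing $B$ and $\mathcal T$ takes $O(m\log K)$ bits.

**Step 3: blocks are connected by small slacks.** Let $F$ be a connected component of the graph formed by the edges of slack at most $25\rho$. Let $\Pi$ be the coordinate projection onto $B\cap F$.

The error $\Pi x_a-\mathbf 1\{a\in F\}x_a$ vanishes for $a\in B$. For other $a$, its $|\cdot|_B$-norm is at most $\sqrt d\,e^{h_a-25\rho}$, while $|x_a|_B\ge e^{h_a}$. By (9), $F$ is a $d\sqrt m\,e^{-25\rho}$-cut at $u^*$. Since $d\sqrt m\le e^{2\rho}$, (6) and Lemma 6.1(a) show that $F$ is an $e^{-20\rho}$-cut at $u^\rho$. So the procedure splits along $F$ at scale $\rho$.

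Paths in a minimum spanning tree minimize the largest edge weight. Applying the previous paragraph at scale $2\rho$, we obtain:

$(\ast)$ If two elements share a block at the start of a scale $\rho<L$, then every slack on the path between them in $\mathcal T$ is at most $50\rho$.

**Step 4: anchors.** Delete the leaves of $\mathcal T$ that are not in $S$. At most $d-1$ vertices outside $B$ have degree above one, so the remaining tree $\mathcal T'$ has at most $2m$ vertices.

Choose at most $2m/K$ vertices, called *anchors*, whose removal leaves components of at most $K$ vertices. To do this, root the tree, repeatedly mark a lowest vertex whose subtree has more than $K$ vertices, and discard that subtree.

If there are anchors, contract them to one vertex, take a minimum spanning tree of the result, and undo the contraction. This gives a forest $\mathcal F\subseteq\mathcal T'$. In $\mathcal F$, each vertex has a path of at most $K$ edges to an anchor. This path minimizes the largest slack among all paths in $\mathcal T'$ from that vertex to anchors.

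We record the anchors and $\mathcal F$ with $O(m)$ bits. We also record $\lfloor h_a\rfloor$ for each anchor $a$. By (6), this height is within $3L$ of zero or of one of the $d$ numbers $\ln|\kappa_{ab}|$. Each height thus takes $O(\log(dL))=O(K)$ bits, for a total of $O(m)$.

**Step 5: predicting the answers.** We define predictions from the recorded data by treating slacks as zero.

For $a\in S$, follow its path in $\mathcal F$ to an anchor. The recorded height and the known numbers $\ln|\kappa|$ along the path give a prediction $p_a$ of $h_a$.

Suppose $a$ is in a large block at the start of a scale $\rho<L$. By $(\ast)$, the block spans a subtree with more than $K$ vertices and slacks at most $50\rho$. This subtree contains an anchor, so the path of $a$ in $\mathcal F$ also has slacks at most $50\rho$. With (7) and (10), we get
$$|w_a-p_a|\le50K\rho+1+3W+2\rho\le110K\rho.\tag{11}$$

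For $a,b\in S$, define a prediction $p_{ab}$ of $h_a-h_b$ from their path in $\mathcal T'$. If the path has no anchor, it has at most $K$ edges and we use all of them. Otherwise we use the recorded heights of its first and last anchors, together with its two end segments, each of at most $K$ edges. If $a$ and $b$ share a block at the start of a scale $\rho<L$, then $(\ast)$, (7) and (10) give
$$|w_a-w_b-p_{ab}|\le100K\rho+2+3W+4\rho\le110K\rho.\tag{12}$$

At scale $L$, each request has only $O(K)$ possible answers by (1). There are at most $K$ scales. By (11) and (12), each potential link therefore has a list of $O(K^3)$ intervals, computable from the recorded data, that contains every answer it receives.

**Step 6: completing the description.** For each element that starts in a large block, record the last answer it receives while in a large block. This takes $O(m\log K)$ bits in total. It determines the earlier answers, since dyadic intervals are nested.

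Now replay the procedure. Suppose a small block of size $k$ appears initially or splits off from a large block. The endpoints in the lists of its pairs define $O(K^5)$ affine halfspaces in its $k$ variables $w_a$. These halfspaces have $K^{O(k)}$ membership patterns. We record the true pattern with $O(k\log K)$ bits. It determines every later answer inside this block and its descendants.

Each element belongs to at most one such block, so these records take $O(m\log K)$ bits in total. The replay then recovers the whole transcript. ∎

### Proof of Lemma 4.6

Only the cells of the finest dyadic grid matter. So there are finitely many inputs, and finitely many deterministic algorithms that never repeat a comparison. By the minimax principle (Yao, 1977), it suffices to give a correct deterministic algorithm with the stated expected cost under each prior. By continuity, we may assume that the prior has full support.

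**The algorithm.** Let $Z$ be the transcript. If $Z$ touches $i$, let $J_i(Z)$ be the shortest interval it reports for $q_i$. Let $I_i$ be the half-open interval to which our comparisons have confined $q_i$. Let $\phi_i\in[0,2]$ be the posterior expected number of endpoints of $J_i(Z)$ in the interior of $I_i$, counting zero when $Z$ does not touch $i$.

We simulate the procedure, answering a request for free whenever $I_i$ determines the answer. If it does not, then $I_i\not\subseteq J_i(Z)$, and both intervals contain $q_i$. Hence $\phi_i\ge1$.

In that case we start a *burst*. While $\phi_i>1/2$, we compare $q_i$ with a median of the interior endpoints, weighted by their posterior probabilities. When the burst ends we have $\phi_i<1$, so the pending request can be answered.

**Number of bursts.** After a burst on $i$, another one can occur only if $J_i(Z)$ has an endpoint in the interior of $I_i$. This has conditional probability at most $1/2$. If $\beta$ is the expected number of bursts, then $\beta\le Q+\beta/2$. So $\beta\le2Q$.

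**Progress of one comparison.** Condition on the past. Let $X$ be the next answer, and let $\iota$ be its mutual information with $Z$, in nats. Let $f(Z,X)\in[0,2]$ count the endpoints of $J_i(Z)$ in the interior of the new interval. The new value $\phi_i'$ satisfies $\mathbb E\phi_i'=\mathbb Ef(Z,X)$.

Under the product of the marginals of $Z$ and $X$, the mean of $f$ is at most $\phi_i/2$, because we chose a median. Pinsker's inequality gives
$$\mathbb E\phi_i'\le\phi_i/2+\sqrt{2\iota}\le\phi_i/2+1/8+4\iota.$$
Since $\phi_i>1/2$, it follows that
$$1/8\le(\phi_i-\mathbb E\phi_i')+4\iota.$$

Sum this over all comparisons and take expectations. The first term telescopes to at most $2$ per burst. By the chain rule, the information terms total at most the entropy of $Z$, which is at most $\ln N$. The expected number of comparisons is therefore at most $8(4Q+4\ln N)$. ∎

### Proof of Lemma 4.7

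Apply Lemma 4.2 to every local point. Outside an event of the stated probability, all prediction errors are at most $N_b/500$. Then (5) implies that the label is correct. Moreover, every point that is local and covered satisfies (5).

For the splitting rule, we must pass from $T$ to $U$. Given $S$, locality depends only on $v$, the final blocks and their separation scales. By (6) and (8), $v$ has at most $(8L+1)^m$ values.

To specify the blocks and scales, record for each element after the first an earlier element that stays with it longest. Also record the scale at which the two separate, if they do. The partitions are nested, so this determines every separation scale. There are thus $2^{O(mK)}$ possible models.

Fix a model under which more than a tenth of $U$ is not local. All points of $T$ are local under it with probability at most $0.9^{CmK}$. By Lemma 4.4 and a union bound, with probability at least $0.95$ the actual model makes at least nine tenths of $U$ local.

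The round is abandoned with probability at most $0.1$, by Markov's inequality. Lemma 4.3 fails with probability at most $0.1$. The prediction bounds fail with probability at most $0.05$, by the choice of $\eta$. So with probability at least $0.7$, at most a fifth of $U$ remains. ∎

### Proof of Theorem 4.8

**Correctness.** Condition (1) fails with probability at most $\delta/4$. By Lemma 4.7 and the choice of $\eta$, some round assigns a wrong label with probability at most $\delta/4$.

After $\lceil\log_2(n/d)\rceil$ halvings we have $|U|\le m$. Each round halves $U$ with conditional probability at least $0.7$. By a Chernoff bound, $R$ rounds suffice except with probability $\delta/4$. So both rules give $(\gamma,\delta)$-correct algorithms.

**Cost of the single-block rule.** Fix all random choices in advance. A point enters $S$ at most once, so it needs only one variable $\zeta_a$. The run consists of $O(mR)$ searches with ordered outcomes, each for a label, an exponent or a rounded value.

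All outcomes are determined by the labels of the vectors $\pm x_a\pm sx_o$, where $a\in\mathcal A$ and
$$s\in\{0\}\cup\{e^k\}\cup\{\eta e^k(j-\zeta_a)\},\qquad k,j\in\mathbb Z,\quad|k|\le L,\quad|j|\le1/\eta+2.$$
This is a fixed family of $O(nL/\eta)$ vectors. Homogeneous halfspaces have VC dimension $d$. By Sauer's lemma, the number $N$ of possible runs therefore satisfies
$$\log N=O\Big(d\log\frac{nL}{d\eta}\Big)=O\big(d\log r+d\log\log(d/\gamma)\big).$$

We now use the argument of Fredman (1976). For ordered outcomes with positive probabilities $p_j$, there is a comparison tree that finds outcome $j$ within $\log_2(1/p_j)+2$ comparisons (Gilbert and Moore, 1959). In each search, let $p_j$ be the fraction of the still consistent runs that have outcome $j$.

The logarithms telescope, so the run costs at most $\log_2N+O(mR)$ queries. This is $O(d\log r+d\log\log(d/\gamma))$.

**Cost of the splitting rule.** By Lemmas 4.4, 4.5 and 4.6, and the cap on the simulation, each round costs
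$$O\big(m(\log K+\log W+\log(1/\eta))\big).$$
If $r\le d\log(1/\gamma)$, this is $O(d\log\log(d\log(1/\gamma)))$. Multiplying by $R$ gives the second expression in $\Gamma$.

If $r>d\log(1/\gamma)$, the single-block rule already costs $O(d\log r)$. Choosing the better rule proves the theorem. ∎

### Proof of Theorem 4.9

Draw $n=\lceil C(d\log(1/\epsilon)+\log(1/\delta))/\epsilon\rceil$ unlabeled points. We use three events, each of probability at least $1-\delta/3$.

1. At most $\epsilon n/4$ sample points have margin below $\gamma$. This follows from a Chernoff bound.
2. Every homogeneous halfspace of error greater than $\epsilon$ disagrees with $\theta$ on more than $\epsilon n/2$ sample points. This is the relative deviation bound for classes of VC dimension $d$ (Blumer et al., 1989).
3. The algorithm of Theorem 4.8, run with confidence parameter $\delta/3$, correctly labels all sample points of margin at least $\gamma$.

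Output a homogeneous halfspace with the fewest disagreements with the computed labels. On these events, $\theta$ has at most $\epsilon n/4$ disagreements, and hence so does the output. The two halfspaces differ on at most $\epsilon n/2$ sample points, so the output has error at most $\epsilon$.

Finally, $\log(3n/(d\delta))=O(\log(1/(\epsilon\delta)))$, which gives the stated query complexity. ∎
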